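\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Generative Distribution Prediction: Exact Worst-Case Risk and a Minimax Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative Distribution Prediction (GDP) predicts by minimizing a loss over $m$ responses drawn from a conditional generator. Tian and Shen bounded its excess risk by the generator's Wasserstein error plus a term of order $m^{-1/2}\log m$. We determine the worst-case risk, including its leading constant. The generation error becomes a variance-penalized transport distance, which is controlled by both the Wasserstein distance and the \emph{squared} Hellinger distance. The sampling error becomes $c_vd\log m/m$, where $d$ is the dimension of the prediction and $c_v$ is the constant in the variance condition. Our bound is nonasymptotic. For true distributions with a coordinate of bounded density, it is attained up to a factor $1+o(1)$, uniformly over all generators. We also find the exact asymptotic minimax risk when the generator has a given Wasserstein accuracy. GDP exceeds this risk by a factor of up to two, and an aggregation rule closes the gap. For convex losses the logarithm disappears, and for diffusion generators the exponent of the training sample size in the prediction error doubles.
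\end{abstract}

\section{Introduction}

A conditional generative model can serve many prediction tasks at once. After training, one draws synthetic responses at a new predictor value and minimizes their average loss. Changing the loss gives a mean, a quantile or a representative text embedding, with no retraining. Tian and Shen \cite{TS25} call this Generative Distribution Prediction (GDP). Under a Lipschitz condition and a variance condition, their Theorem~1 bounds the expected excess risk by
\begin{equation}\label{old}
c_1\E W(\hat P_{y|x},P_{y|x})+c_2m^{-1/2}\log m,
\end{equation}
where $W$ is the Wasserstein-1 distance and $m$ is the synthetic sample size.

Similar decompositions appear in neighboring areas. For minimum Bayes risk decoding, Ichihara et al.\ \cite{Ich} obtain a Wasserstein term plus $O(m^{-1/2})$ and leave tightness open. Hong, Huang and Li \cite{HHL} separate model error from sampling error in contextual optimization. When the sample comes from the true distribution, the variance condition is known to give fast rates \cite{SW,BM}, including the order $d\log m/m$ for Lipschitz losses \cite{vE,Liu}. These fast rates require the condition under the sampling distribution, whereas a generator need not inherit it from the truth. They also do not identify the leading constant.

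We ask how large the risk of GDP can be for a given generator, and whether the synthetic sample can be used better. Our contributions are the following.

\begin{enumerate}
\item \textbf{A sharp risk bound.} Theorem~\ref{upper} improves both terms of \eqref{old}, with no assumption on the generator. Theorem~\ref{convex} removes the logarithm for convex losses.
\item \textbf{Exactness for every generator.} Theorem~\ref{exact} shows that the bound equals the worst-case risk over losses up to a factor $1+o(1)$. This includes the regime in which the generation and sampling errors are comparable.
\item \textbf{The minimax risk.} Theorem~\ref{minimax} gives the exact asymptotic risk of the best use of the synthetic sample. With a perfect generator it is $c_vd\log m/(2m)$, which is half the worst-case risk of empirical risk minimization. To our knowledge, these two constants are new even in that classical setting.
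\end{enumerate}

Section~\ref{sec:gdp} describes GDP and bounds its risk. Section~\ref{sec:opt} establishes exactness and constructs the minimax rule. Section~\ref{sec:ex} treats quantile regression and diffusion generators, and Section~\ref{sec:disc} discusses the scope of the results. The appendix contains all proofs.

\section{Generative distribution prediction}\label{sec:gdp}

\subsection{Prediction from synthetic responses}

Responses lie in a Borel set $\mathcal Y\subset\R^q$, and predictions lie in a compact set $\Theta\subset\R^d$. Fix a predictor value $x$ and write $P=P_{y|x}$. For a measure $\mu$, write $\mu f=\int f\,d\mu$. GDP has two steps.

\textbf{Step 1: Generation.} Train a conditional generator, and let $Q=\hat P_{y|x}$ be its output distribution. Draw $\tilde y_1,\dots,\tilde y_m$ independently from $Q$, with $m\ge2$, and let $Q_m$ be their empirical distribution.

\textbf{Step 2: Risk minimization.} Return any measurable minimizer $\hat\theta$ of $Q_m\ell(\theta,\cdot)$ over $\Theta$.

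Unless stated otherwise, expectations are conditional on $x$ and the training data. The upper bounds can then be averaged over both.

\subsection{Theory: a sharp bound on GDP's risk}

Let $\theta_0$ minimize the risk under $P$, and set
\[
f_\theta=\ell(\theta,\cdot)-\ell(\theta_0,\cdot),\qquad R(\theta)=Pf_\theta,\qquad V(f)=\Var_Pf.
\]
The first two assumptions are those of \cite{TS25}.

\begin{assumption}[Lipschitz loss]\label{A1}
$|\ell(\theta,y)-\ell(\theta',y)|\le\beta\|\theta-\theta'\|$ for all $\theta,\theta',y$. We write $B=\beta\operatorname{diam}\Theta$.
\end{assumption}

\begin{assumption}[Variance condition]\label{A2}
$V(f_\theta)\le c_vR(\theta)$ for all $\theta$, where $c_v>0$.
\end{assumption}

For $L\in(0,\infty]$ and $M\in(0,2B]$, let $\F$ be the set of Borel functions satisfying
\[
|f(y)-f(y')|\le\min\{L\|y-y'\|,M\}\qquad(y\ne y').
\]

\begin{assumption}[Regularity in the response]\label{A3}
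$f_\theta\in\F$ for all $\theta$.
\end{assumption}

With $(L,M)=(\infty,2B)$, Assumption~\ref{A3} follows from Assumption~\ref{A1} and is no restriction. The duality step in the proof of \eqref{old} implicitly uses $L=\beta$, and some such condition is necessary for a Wasserstein bound. Indeed, take $\Theta=[0,1]$, $\ell(\theta,y)=\theta(1-2\cdot1\{y\ne0\})$, $P=\delta_0$ and $Q=\delta_s$ with $s>0$. Assumptions~\ref{A1}--\ref{A2} hold and $R(\hat\theta)=1$, although $W(P,Q)=s$ is arbitrarily small.

We measure the generation error by
\begin{equation}\label{G}
G(\gamma)=\sup_{f\in\F}\{(P-Q)f-\gamma V(f)\},\qquad\gamma>0.
\end{equation}
Without the penalty, this is the transport distance $W_\F(P,Q)=\sup_{f\in\F}(P-Q)f$, which is at most $LW(P,Q)$. Define
\begin{equation}\label{rho}
\rho(t)=\inf_{0<\lambda<1}\frac{G(\lambda/c_v)+c_vt/(4\lambda)}{1-\lambda},
\qquad t_m=\frac{d\log m}{m}.
\end{equation}

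\begin{theorem}[GDP's excess risk]\label{upper}
Under Assumptions~\ref{A1}--\ref{A3}, for every $Q$, $m\ge2$ and $\eps\in(0,1)$,
\begin{equation}\label{main}
\E R(\hat\theta)\le(1+\eps)\rho(t_m)+C_\eps(c_v+B)\frac dm,
\end{equation}
where $C_\eps$ depends only on $\eps$. Moreover,
\begin{equation}\label{sandwich}
G\Big(\frac1{2c_v}\Big)+c_vt_m\ \le\ \rho(t_m)\ \le\
\underbrace{2G\Big(\frac1{2c_v}\Big)}_{\text{generation error}}
+\underbrace{\frac{c_vd\log m}{m}}_{\text{sampling error}}.
\end{equation}
\end{theorem}

To compare $G$ with familiar distances, let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ and
\begin{equation}\label{Phi}
\Phi(w,a)=\inf_{0<\lambda<1}\frac{w+a/(4\lambda)}{1-\lambda}
=w+\frac a2+\sqrt{aw+\frac{a^2}4}.
\end{equation}
This is the largest solution of $r=w+\sqrt{ar}$.

\begin{proposition}[Generation error]\label{gen}
For all distributions $\nu,P',Q'$,
\begin{align}
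G(\gamma)&\le W_\F(\nu,Q)+\chi^2(\nu\|P)/(4\gamma),\label{chi}\\
G(\gamma)&\le2W_\F(P,P')+(\gamma^{-1}+6B)H^2(P',Q')+W_\F(Q',Q).\label{hel}
\end{align}
If $\gamma\le1/(4B)$, some $\nu$ gives equality in \eqref{chi}. Furthermore,
\[
\rho(t)\le\min\big\{\Phi(W_\F(P,Q),c_vt),\ (4c_v+12B)H^2(P,Q)+c_vt\big\}.
\]
\end{proposition}

Thus $G$ is an infimal convolution of the kind studied by Birrell et al.\ \cite{Bir}. The mean--variance comparison behind \eqref{hel} is also known; see \cite{Wang}. What is new is that $G$ determines the risk of GDP through \eqref{rho}.

\noindent\textbf{Impact of the generator.} When $L=\beta$, Theorem~\ref{upper} allows any coefficient larger than $\beta$ in front of $W$, in place of $c_1=1+\beta$ in \eqref{old}. In addition, an error that changes the density costs only its squared Hellinger size. Transport cost is needed only for the remaining error.

\noindent\textbf{Impact of the synthetic sample size.} For fixed problem constants, a sampling error $\delta$ requires $O(\delta^{-1}\log\delta^{-1})$ draws, where \eqref{old} requires order $\delta^{-2}\log^2\delta^{-1}$. Convexity removes the remaining logarithm.

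\begin{theorem}[Convex losses]\label{convex}
If, in addition, $\Theta$ and each $\ell(\cdot,y)$ are convex, then \eqref{main} holds with $\rho(0)$ in place of $\rho(t_m)$.
\end{theorem}

\section{Exactness and minimax prediction}\label{sec:opt}

In this section $\mathcal Y=\R^q$, $\Theta=[-c_b,c_b]^d$, and $d,c_b,\beta,c_v,L,M$ are fixed as $m\to\infty$.

\subsection{The worst-case risk of a given generator}

\begin{theorem}[Exactness]\label{exact}
Let $M\le B$, and fix $P$ whose first coordinate has a bounded density. Uniformly over all distributions $Q$, and for any choice among empirical minimizers,
\[
\sup_\ell\E R(\hat\theta)=(1+o(1))\rho(t_m),
\]
where the supremum is over losses satisfying Assumptions~\ref{A1}--\ref{A3} under $P$.
\end{theorem}

Consequently, no other way of comparing $Q$ with $P$ can improve Theorem~\ref{upper} to first order over this class of losses, even for one sequence of generators. If $B<M\le2B$, the lower bound holds with $\rho(t_m)/2$, since halving a member of $\F$ brings its oscillation down to $B$.

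\subsection{Aggregated GDP}\label{sec:agg}

Suppose now that $L<\infty$ and the generator is known to satisfy $LW(P,Q)\le w$. Fix a small $\eps>0$. Let $\lambda$ minimize $\{w+c_vt_m/(8\lambda)\}/(1-\lambda)$ over $[\eps,1/2]$, and set $\gamma=2\lambda/c_v$.

Divide $\Theta$ into $O(1)$ closed coarse cubes of diameter at most $\eps c_v/\beta$. Subdivide these into $O(m^{d/2})$ closed fine cubes of diameter at most $m^{-1/2}$. Split the synthetic sample into parts of sizes $\lceil\eps m\rceil$, $m'=m-2\lceil\eps m\rceil$ and $\lceil\eps m\rceil$.

\textbf{Step 1: Local minimization.} In each fine cube $j$, compute an empirical minimizer $\theta_j$ on the first part.

\textbf{Step 2: Squared multiplicative updates.} In each coarse cube, start with uniform weights $\pi_1$ on its fine cubes. On observing the $i$th response $y$ of the second part, set
\begin{equation}\label{update}
z_j=\ell(\theta_j,y)-\sum_{j'}\pi_i(j')\ell(\theta_{j'},y),\qquad
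\pi_{i+1}(j)\propto\pi_i(j)(1-\gamma z_j)^2.
\end{equation}
Draw one candidate $\theta_j$ from the average of $\pi_1,\dots,\pi_{m'}$.

\textbf{Step 3: Selection.} Among the candidates from the coarse cubes, return one with the smallest loss on the third part.

Minimizing within cells and then aggregating follows Rakhlin, Sridharan and Tsybakov \cite{RST}. The update \eqref{update} is the square of the Prod update \cite{CMS,GSE}. Squaring balances two second-order terms in the regret, and this gives the optimal constant.

\begin{theorem}[Minimax risk]\label{minimax}
Let $L<\infty$ and $0\le w=w_m\to0$. Take suprema over all $(\ell,P,Q)$ satisfying Assumptions~\ref{A1}--\ref{A3} and $LW(P,Q)\le w$. Then
\begin{align}
\sup\E R(\hat\theta)&=(1+o(1))\,\Phi(w,c_vt_m),\label{mm1}\\
\inf_{\tilde\theta}\sup\E R(\tilde\theta)&=(1+o(1))\,\Phi(w,c_vt_m/2).\label{mm2}
\end{align}
The infimum is over all possibly randomized rules based on $\ell$ and the synthetic sample. Aggregated GDP attains \eqref{mm2} within a factor $1+C\eps+o(1)$, where $C$ is absolute.
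\end{theorem}

GDP is therefore asymptotically minimax when $w\gg t_m$. When $w\ll t_m$, its worst-case risk is asymptotically twice the minimax risk.

\section{Examples}\label{sec:ex}

\subsection{Quantile regression}

Corollary~1 of \cite{TS25} bounds the squared quantile error by a multiple of $W$ as $m\to\infty$. We obtain a finite-sample bound that is also quadratic in the Hellinger error.

\begin{corollary}[Quantiles]\label{quant}
Let $\ell$ be the pinball loss at any level. Suppose that $\Theta=[-c_b,c_b]$ contains the corresponding quantile $\theta_0$ and that $P$ has a density at least $c_l>0$ on $\Theta$. Then, for an absolute constant $C$,
\[
\frac{c_l}2\E(\hat\theta-\theta_0)^2\le
2\min\Big\{W(P,Q),\Big(\frac8{c_l}+24c_b\Big)H^2(P,Q)\Big\}
+\frac{C(c_l^{-1}+c_b)}m.
\]
\end{corollary}

\subsection{Latent diffusion generators}

Here probabilities and expectations also cover the training data and a new predictor. As in \cite{TS25}, an encoder gives $U=\hat f(Y)\in\R^{d_u}$, a diffusion model estimates $P_{u|x}$, and a decoder $\hat g$ maps its output back to $\mathcal Y$.

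We use Theorem~1 of \cite{TS24}. It assumes independent source and target samples, a shared embedding $h(x)\in[0,1]^{d_h}$, and the transferability and source-error conditions stated there, with source error $\varepsilon_h$. It also assumes that $p_{u|x}(u)=e^{-c\|u\|^2/2}k(u,h(x))$, where $k$ is bounded away from zero and lies in a H\"older ball of smoothness $r>1$. For the diffusion model specified there, trained on $n$ target observations, it gives
\begin{equation}\label{kl}
\E\,\mathrm{KL}^{1/2}(P_{u|x}\|\hat P_{u|x})=O(\delta_n),\qquad
\delta_n=n^{-\frac r{d_u+d_h+2r}}(\log n)^{\max(\frac{19}2,\frac r2+1)}+\varepsilon_h.
\end{equation}

\begin{corollary}[Diffusion-GDP]\label{diff}
Suppose that \eqref{kl} holds, that $\E\|\hat g(\hat f(Y))-Y\|\le\varepsilon_s$, and that Assumptions~\ref{A1}--\ref{A3} hold for every $x$ with fixed constants and $L<\infty$. Then
\[
R(\hat\theta)=O_p\big(\delta_n^2+\varepsilon_s+m^{-1}\log m\big).
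\]
\end{corollary}

The exponent of $n$ is $2r/(d_u+d_h+2r)$, twice the one given by Theorems~1--2 of \cite{TS25}. The decoder need not be Lipschitz.

\section{Discussion}\label{sec:disc}

For Lipschitz losses satisfying the variance condition, $\rho(t_m)$ describes the worst-case risk of GDP to first order, generator by generator. Empirical minimization extracts all that is possible from the synthetic sample when the Wasserstein error dominates, but loses a factor of two when sampling error dominates.

The exactness statements concern fixed $d$ and the worst loss in the class. A particular loss can be easier, as Theorem~\ref{convex} shows, and we do not claim that the rate in Corollary~\ref{diff} is optimal for a fixed loss. Aggregated GDP uses order $m^{d/2}$ cells, so it is practical only in low dimension.

\appendix
\section{Proofs}

We write $C$ for absolute constants and $C_\eps$ for constants depending only on $\eps$. Lemmas~\ref{max} and~\ref{rel} appear at the end.

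The class $\F$ is convex, symmetric and invariant under adding constants. If $g\in s\F$ and $\varphi$ is $K$-Lipschitz on the range of $g$, then $\varphi(g)\in Ks\F$. By \eqref{G},
\begin{equation}\label{test}
|(P-Q)g|\le sG(\gamma)+\gamma V(g)/s\qquad(g\in s\F).
\end{equation}
For $f\in\F$, the function $(f-Pf)^2$ lies in $4B\F$ and has $P$-variance at most $4B^2V(f)$. Hence
\begin{equation}\label{varQ}
\Var_Qf\le(1+\gamma B)V(f)+4BG(\gamma).
\end{equation}
By the volume bound, a family indexed by $\Theta$ that is $2\beta$-Lipschitz in the sup-norm has a $u$-net, within the family, of size at most
\begin{equation}\label{cover}
(1+4B/u)^d.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{gen}]
For $f\in\F$, Cauchy--Schwarz gives
\[
(P-\nu)f\le\sqrt{\chi^2(\nu\|P)V(f)}\le\gamma V(f)+\chi^2(\nu\|P)/(4\gamma),
\]
which proves \eqref{chi}. If $\gamma\le1/(4B)$, then $-\gamma V(f)$ is the minimum of $P(hf)+Ph^2/(4\gamma)$ over $\{h:Ph=0,\ |h|\le1\}$, attained at $h=-2\gamma(f-Pf)$. This set is convex and weakly compact in $L^2(P)$. The objective is affine in $f$, and convex and weakly lower semicontinuous in $h$. The minimax theorem therefore gives equality for some $\nu=(1+h)P$.

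For \eqref{hel}, center $f$ under $P$, so that $|f|\le2B$. Put $w'=W_\F(P,P')$ and $H=H(P',Q')$. Then $P'f^2\le V(f)+4Bw'$. The identity $p-q=2\sqrt p(\sqrt p-\sqrt q)-(\sqrt p-\sqrt q)^2$ yields
\[
(P'-Q')f\le2H\sqrt{P'f^2}+2BH^2\le\gamma V(f)+w'+(\gamma^{-1}+6B)H^2.
\]
Adding $(P-P')f$ and $(Q'-Q)f$ proves \eqref{hel}. The last assertion follows from $G\le W_\F(P,Q)$, and from \eqref{hel} with $P'=P$, $Q'=Q$ and $\lambda=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\Psi(\lambda)$ be the ratio in \eqref{rho}. The function $G$ is nonincreasing. Also, $\gamma G(\gamma)$ is nondecreasing, as one sees by replacing $f$ with $(\gamma'/\gamma)f$ for $\gamma'<\gamma$. Thus $\Psi(\lambda)\ge\Psi(1/2)$ for $\lambda\ge1/2$, and $\Psi(\eps)\le\Psi(\lambda)/(1-\eps)$ for $\lambda\le\eps$. The first fact gives \eqref{sandwich}. Together they give, for $\eps\le1/2$ and any $t\ge0$,
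\begin{equation}\label{range}
\inf_{\eps\le\lambda\le1/2}\Psi(\lambda)\le\rho(t)/(1-\eps).
\end{equation}

Fix $\eps\le1/4$ and $\gamma>0$, and write $G=G(\gamma)$. We prove the following bound on an offset process, in the terminology of \cite{LRS}:
\begin{equation}\label{offset}
\E\sup_\theta\{(P-Q_m)f_\theta-\gamma V(f_\theta)\}
\le(1+C\eps)\Big(G+\frac{t_m}{4\gamma}\Big)+C_\eps\Big(B+\frac1\gamma\Big)\frac dm.
\end{equation}
For $\gamma=\lambda/c_v$, the left side is at least $(1-\lambda)\E R(\hat\theta)$, by Assumption~\ref{A2} and $Q_mf_{\hat\theta}\le0$. So \eqref{main} follows from \eqref{range} and \eqref{offset} after rescaling $\eps$.

\emph{Step 1: Recentering.} Let $J(f)=(P-Q)f-\gamma V(f)$, and choose a nonrandom $f^*\in\F$ with $J(f^*)\ge(1-\eps^2)G$. For $f\in\F$,
\[
G\ge J((1-\eps)f^*+\eps f)=(1-\eps)J(f^*)+\eps J(f)+\eps(1-\eps)\gamma V(f-f^*).
\]
Hence $J(f)\le(1+\eps)G-(1-\eps)\gamma V(f-f^*)$. Put $g_\theta=f_\theta-f^*-P(f_\theta-f^*)$. Since $\E(Q-Q_m)f^*=0$, the left side of \eqref{offset} is at most
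\begin{equation}\label{recenter}
(1+\eps)G+\E\sup_\theta\{(Q-Q_m)g_\theta-(1-\eps)\gamma Pg_\theta^2\}.
\end{equation}
The functions $g=g_\theta$ lie in $2\F$, are bounded by $4B$, and satisfy \eqref{cover}. With $\tau=\eps/\gamma$, write $g=\bar g+h^+-h^-$, where $\bar g$ is $g$ clipped to $[-\tau,\tau]$ and $h^\pm=(\pm g-\tau)_+$.

\emph{Step 2: Large values.} The function $h=h^++h^-=(|g|-\tau)_+$ lies in $2\F$, and $h\le\min\{|g|,g^2/(4\tau)\}$. By \eqref{test}, $Qh\le2G+\gamma Pg^2/\eps$. Apply Lemma~\ref{rel} to $h^+$ and $h^-$ with $\delta=\eps^2$. Simultaneously for all $\theta$,
\begin{equation}\label{large}
(Q-Q_m)(h^+-h^-)\le2\eps^2G+\eps\gamma Pg^2+Z,\qquad\E Z\le C_\eps Bd/m.
\end{equation}

\emph{Step 3: Small values.} We have $\bar g^2\in4\tau\F$ and $V(\bar g^2)\le\tau^2Pg^2$. By \eqref{test},
\begin{equation}\label{small}
\gamma Q\bar g^2\le(1+\eps)\gamma Pg^2+4\eps G.
\end{equation}
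Take a net of the clipped functions at radius $u=1/(\gamma\sqrt m)$, and let $g'$ be a net point nearest to $\bar g$. The logarithm of the size of the net is at most $d\Lambda$, where
\[
\Lambda=\log(1+4B\gamma\sqrt m)\le\tfrac12\log m+4B\gamma.
\]
Set $\eta=2\gamma(1-2\eps)e^{-4\eps}$, so that $|\eta g'|\le2\eps$. From $Qg'^2\le(1+\eps)Q\bar g^2+2u^2/\eps$, $(1+\eps)^2\le e^{2\eps}$ and \eqref{small},
\[
\tfrac12\eta e^{2\eps}Qg'^2\le(1-2\eps)\gamma Pg^2+4\eps G+\frac2{\eps\gamma m}.
\]
Lemma~\ref{max}(a) now gives
\begin{equation}\label{net}
\E\sup_\theta\{(Q-Q_m)g'-(1-2\eps)\gamma Pg^2\}
\le(1+C\eps)\frac{d\Lambda}{2\gamma m}+4\eps G+\frac2{\eps\gamma m}.
\end{equation}
The remainders $\bar g-g'$ are bounded by $u$ and have covering number at most $(1+4B/v)^{2d}$ at radius $v\le u$. Since $\log(1+4B/v)\le\Lambda+\log(u/v)$, Lemma~\ref{max}(b) gives
\begin{equation}\label{rem}
\E\sup_\theta(Q-Q_m)(\bar g-g')\le\frac{C\sqrt{d(1+\Lambda)}}{\gamma m}
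\le\frac{d(\eps\Lambda+C_\eps)}{\gamma m}.
\end{equation}
Substituting \eqref{large}, \eqref{net} and \eqref{rem} into \eqref{recenter} proves \eqref{offset}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convex}]
Fix $\lambda\le1/2$ and write $G=G(\lambda/c_v)$. Let $\theta_1$ minimize $Qf_\theta$, and put $S(\theta)=Q(f_\theta-f_{\theta_1})\ge Qf_\theta$. By \eqref{G}, Assumption~\ref{A2} and \eqref{varQ},
\begin{equation}\label{cv}
(1-\lambda)R(\theta)\le G+S(\theta),\qquad
\Var_Qf_\theta\le C(c_v+B)\{G+S(\theta)\}.
\end{equation}

As in \cite{CLY}, we split the loss into a linear part and a Bregman remainder. Extend $f_\theta(y)$ to a convex $\beta$-Lipschitz function of $\theta\in\R^d$ by infimal convolution with $\beta\|\cdot\|$. Every subgradient of its expectation is the expectation of a measurable selection of subgradients \cite{RW}. Optimality of $\theta_1$ thus provides subgradients $s(y)$ at $\theta_1$, with $\|s\|\le\beta$, such that $l_\theta=\langle s,\theta-\theta_1\rangle$ has $Ql_\theta\ge0$ on $\Theta$.

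The remainder $h_\theta=f_\theta-f_{\theta_1}-l_\theta$ takes values in $[0,2B]$, is $2\beta$-Lipschitz in $\theta$, and satisfies $Qh_\theta\le S(\theta)$. Since $Qh_\theta^2\le2BS(\theta)$, \eqref{cv} gives $\Var_Ql_\theta\le C(c_v+B)\{G+S(\theta)\}$. Standardizing $s$ on the range of its covariance matrix gives $(Q-Q_m)l_\theta\le Z_1(\Var_Ql_\theta)^{1/2}$ for all $\theta$, with $\E Z_1^2\le d/m$. By Lemma~\ref{rel} with $\delta=1/2$,
\[
S(\hat\theta)\le(Q-Q_m)(l_{\hat\theta}+h_{\hat\theta})
\le Z_1\sqrt{C(c_v+B)\{G+S(\hat\theta)\}}+\tfrac12S(\hat\theta)+Z_2,
\]
where $\E Z_2\le CBd/m$. The first term is at most $\frac\eps4\{G+S(\hat\theta)\}+C(c_v+B)Z_1^2/\eps$. Therefore $\E S(\hat\theta)\le\eps G+C_\eps(c_v+B)d/m$. Now use \eqref{cv} and minimize over $\lambda\le1/2$.
\end{proof}

Both lower bounds use the following functions. Divide a fixed cube into $N=n_0^d$ congruent subcubes. Let $\phi_j$ be the radial tent of height one on the ball inscribed in the $j$th subcube. The sets $\{\phi_j>0\}$ are disjoint, and each $\phi_j$ is $O(N^{1/d})$-Lipschitz.

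\begin{proof}[Proof of Theorem~\ref{exact}]
Write $t=t_m$. The upper bound follows from Theorem~\ref{upper}, because $\rho(t)\ge c_vt\gg1/m$. For the lower bound, take an arbitrary sequence of distributions $Q$. Fix $\eps\in(0,1/2)$, and put $\kappa=1-\eps$ and $r=\kappa\rho(t)$. By \eqref{sandwich}, $r$ is bounded, $mr\to\infty$, and $G(1/(2c_v))=O(r)$.

\emph{Step 1: Dividing the variance budget.} On $\F\times\R$, define $A(f,b)=(P-Q)f+b\sqrt t$ and $S(f,b)=V(f)+b^2$. The convex constraint $S\le c_vA$ is strictly feasible, with $f=0$ and small $b>0$. Lagrange duality, with multiplier $\lambda/(1-\lambda)$, gives
\[
\sup\{A:S\le c_vA\}=\inf_{0<\lambda<1}\frac{\sup(A-\lambda S/c_v)}{1-\lambda}=\rho(t).
\]
After changing signs, scaling down and centering, we obtain $f\in\F$ and $a,b\ge0$ with
\begin{equation}\label{budget}
Pf=0,\quad Qf=-a,\quad a+b\sqrt t=r,\quad V(f)+b^2\le c_vr.
\end{equation}
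By \eqref{varQ}, $\Var_Qf=O(r)$, so Chebyshev's inequality gives
\begin{equation}\label{drift}
\kappa r+Q_mf=-\eps r+b\sqrt t+o_p(r).
\end{equation}
Both $f$ and $f+a$ have oscillation at most $B$ and mean zero under some distribution. Both are therefore bounded by $B$, and $|\kappa r+f|\le B+b\sqrt t=B+o(1)$.

\emph{Step 2: Directions of sampling noise.} Passing to subsequences, either $b\sqrt t\le\eps r/2$ for all $m$, or the reverse inequality holds for all $m$. This step treats the latter case, in which \eqref{budget} gives $r=O(t)$ and $b=O(\sqrt t)$. Applying \eqref{G} to $\sqrt t\,g$, for $g\in\F$, shows that $W_\F(P,Q)=O(\sqrt t)$.

Let $T(y)$ be the $P$-distribution function of the first coordinate, evaluated at $y_1$. It is Lipschitz, and $T(Y)$ is uniform under $P$. Let $k=\lceil\log^2m\rceil$. The functions $\sqrt2\cos(\pi iT)$, $1\le i\le k+2$, are centered and orthonormal under $P$. In their span, choose an orthonormal system $e=(e_1,\dots,e_k)$ with $P(ef)=0$ and $Qe=0$. Then $\|e(y)\|^2\le2(k+2)$ and, for $\|v\|\le1$,
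\[
\langle v,e\rangle\in O(k^{3/2})\F,\qquad\langle v,e\rangle^2\in O(k^2)\F.
\]
Thus $\Sigma=Q(ee^\top)$ satisfies $\|\Sigma-I\|_{\rm op}=O(k^2\sqrt t)=o(1)$. The variable $m\|Q_me\|^2$ has mean $\operatorname{tr}\Sigma\sim k$ and variance at most $4(k+2)^2/m+2\operatorname{tr}\Sigma^2=O(k)$. Hence $\|Q_me\|=(1+o_p(1))\sqrt{k/m}$.

Let $N=\lfloor m^{(1-\eps/2)/2}\rfloor^d$ and $v_j=\xi_j/\|\xi_j\|$, where $\xi_1,\dots,\xi_N$ are independent standard Gaussian vectors in $\R^k$, independent of the sample. Since $\log N=o(k)$, $\|\xi_j\|=(1+o_p(1))\sqrt k$ uniformly in $j$. Given the sample, the variables $\langle\xi_j,Q_me\rangle$ are independent $N(0,\|Q_me\|^2)$. Therefore
\[
\min_j\langle v_j,Q_me\rangle=-(1+o_p(1))\sqrt{2\log N/m}=-(1+o_p(1))\sqrt{(1-\eps/2)t}.
\]
By Fubini's theorem, we can fix nonrandom unit vectors $v_j$ such that, with probability tending to one,
\begin{equation}\label{noise}
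\min_j\langle v_j,Q_me\rangle\le-(1-\eps/2)\sqrt t.
\end{equation}

\emph{Step 3: The loss.} Let $\theta_0$ be a vertex of $\Theta$, and put
\[
\omega(\theta)=\min\Big\{1,\frac{\|\theta-\theta_0\|}{(1-\eps/2)\operatorname{diam}\Theta}\Big\}.
\]
Place the tents $\phi_j$ in a fixed cube at the opposite vertex, small enough that $\omega=1$ on it. With $v(\theta)=\sum_j\phi_j(\theta)v_j$, define
\[
\ell(\theta,y)=\kappa\big[\omega(\theta)\{\kappa r+f(y)\}+b\langle v(\theta),e(y)\rangle\big].
\]
If $b\sqrt t\le\eps r/2$, omit the last term.

The Lipschitz constant in $\theta$ is at most
\[
\frac{\kappa\beta}{1-\eps/2}+o(1)+O(b\sqrt kN^{1/d})<\beta
\]
for large $m$. Also $f_\theta=\ell(\theta,\cdot)\in(\kappa+o(1))\F\subset\F$. Since $\|v(\theta)\|\le\omega(\theta)\le1$, \eqref{budget} gives
\[
R(\theta)=\kappa^2r\omega(\theta),\qquad
V(f_\theta)=\kappa^2\{\omega(\theta)^2V(f)+b^2\|v(\theta)\|^2\}\le c_vR(\theta).
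\]
So Assumptions~\ref{A1}--\ref{A3} hold.

In both cases, \eqref{drift} and, where needed, \eqref{noise} show that the minimum empirical loss is at most $-\kappa\eps r/2+o_p(r)$. Suppose that this minimum is negative. A point with $\omega(\theta)<1$ has $v(\theta)=0$, so its empirical loss is $\omega(\theta)$ times that of the opposite vertex. It cannot be a minimizer. Hence $\omega(\hat\theta)=1$ and $R(\hat\theta)=\kappa^3\rho(t)$ with probability tending to one. Let $\eps\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}]
Write $t=t_m$. In the lower bounds, all distributions lie on the first coordinate axis, and functions depend only on that coordinate.

\emph{The risk of GDP.} Theorem~\ref{upper} and Proposition~\ref{gen} give the upper bound in \eqref{mm1}. For the lower bound, let $P$ be uniform on $[0,1]$. If $w=0$, take $Q=P$. Otherwise, let $Q$ be uniform on the midpoints of $k=\lceil L/(4w)\rceil$ equal intervals, and let
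\[
f(y)=L\min\{\operatorname{dist}(y,\operatorname{supp}Q),1/(2k)\}.
\]
Then $0\le f\le2w$ and $(P-Q)f=LW(P,Q)=L/(4k)$, which is at most $w$ and is asymptotic to $w$. Hence $G(\gamma)\ge(1-o(1))w$ uniformly for $\gamma\le1/c_v$. Apply Theorem~\ref{exact} with $\min(M,B)$ in place of $M$.

\emph{The risk of aggregated GDP.} Constants in $O(\cdot)$ may depend on $\eps$ and the fixed parameters, but not on $(\ell,P,Q)$. By Assumptions~\ref{A2}--\ref{A3},
\begin{equation}\label{transfer}
R(\theta)\le w+Qf_\theta,\qquad
Qf_\theta^2\le(c_v+s)R(\theta)+2sw\quad\text{if }|f_\theta|\le s.
\end{equation}
Let $j_0$ be a fine cube containing $\theta_0$, and write $f_0=f_{\theta_{j_0}}$. Then $|f_0|\le\beta m^{-1/2}$, and the average of $f_0$ on the first part is nonpositive. Lemma~\ref{max}(b), applied within this cube, gives $\E Qf_0\le O(1/m)$.

Consider the coarse cube containing the fine cube $j_0$. Let $N=O(m^{d/2})$ be its number of fine cubes and $\check\theta$ its candidate. In \eqref{update}, $|\gamma z_j|\le\eps$ and $\sum_j\pi_i(j)z_j=0$, so the normalizing constant is $1+\gamma^2\sum_j\pi_i(j)z_j^2$. For $|x|\le\eps\le1/3$, we have $2\log(1-x)\ge-2x-(1+\eps)x^2$. Thus
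\begin{align*}
\log\frac{\pi_{i+1}(j_0)}{\pi_i(j_0)}
&\ge-2\gamma z_{j_0}-(1+\eps)\gamma^2\Big\{z_{j_0}^2+\sum_j\pi_i(j)z_j^2\Big\}\\
&=\sum_j\pi_i(j)\big\{2\gamma(z_j-z_{j_0})-(1+\eps)\gamma^2(z_j-z_{j_0})^2\big\}.
\end{align*}
The left sides sum to at most $\log N$. The $i$th response is independent of $\pi_i$ and the $\theta_j$, so
\[
\E Q(f_{\check\theta}-f_0)\le\frac{\log N}{2\gamma m'}
+(1+\eps)\frac\gamma2\E Q(f_{\check\theta}-f_0)^2.
\]
Put $X=w+\E Qf_{\check\theta}\ge\E R(\check\theta)$. We have $Q(f_{\check\theta}-f_0)^2\le(1+\eps)Qf_{\check\theta}^2+O(1/m)$. Using \eqref{transfer} with $s=\eps c_v$,
\[
X\le(1+C\eps)\Big\{w+\frac{c_vt}{8\lambda}+\lambda X\Big\}+O(1/m).
\]
For small $\eps$, the choice of $\lambda$ and the argument for \eqref{range} give
\[
X\le(1+C\eps)\Phi(w,c_vt/2)+O(1/m).
\]

Let $\tilde\theta$ be the final output. Condition on all candidates, and apply Lemma~\ref{max}(a) on the third part to the $O(1)$ functions $f_\theta-f_{\check\theta}$, with $\eta=\eps/(c_v+B)$. Together with \eqref{transfer} for $s=B$, this gives
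\begin{align*}
\E R(\tilde\theta)&\le X+\eta\E Q(f_{\tilde\theta}-f_{\check\theta})^2+O(1/m)\\
&\le X+2\eps\{\E R(\tilde\theta)+X\}+8\eps w+O(1/m).
\end{align*}
Rearranging proves the claim about aggregated GDP, and hence the upper bound in \eqref{mm2}.

\emph{The lower bound for all rules.} Passing to subsequences, either $w/t$ is bounded or $w/t\to\infty$. Set $t'=t$ in the first case and $t'=0$ in the second. In both cases, $r=\Phi(w,c_vt'/2)$ is asymptotic to $\Phi(w,c_vt/2)$, tends to zero, and satisfies $r=w+\sqrt{c_vt'r/2}$. Fix an integer $K\ge4$, and put
\begin{gather*}
p=1/K,\qquad\kappa=1-p,\qquad N=\lfloor r^{-(1-p/2)/2}\rfloor^d,\qquad k=K\lceil K^2\log N\rceil,\\
\delta=\kappa\sqrt{t'/p},\qquad\zeta=\kappa w/p,\qquad\alpha=\kappa^2\sqrt{c_vr/(2p)}.
\end{gather*}
Then $\delta\to0$, $\zeta=o(\alpha)$, $k\alpha\to0$ and $\alpha N^{1/d}\to0$.

There are sets $A_1,\dots,A_N\subset\{1,\dots,k\}$ with $|A_j|=pk$ and $|A_i\cap A_j|\le2p^2k$ for $i\ne j$. To see this, form $pk$ blocks of size $K$, and let each set choose one element from each block uniformly and independently. By Hoeffding's inequality, a given pair fails with probability at most $e^{-2p^3k}\le N^{-2}$.

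Let $y_a=(a-1/2)/k$. Let $Q^j$ put mass $(1+\delta)/k$ at $y_a$ for $a\in A_j$, and mass $(1-\delta p/\kappa)/k$ at the other $y_a$. Obtain $P^j$ by moving the atoms indexed by $A_j$ to the right by $\zeta/L$. For large $m$, $LW(P^j,Q^j)\le p(1+\delta)\zeta\le w$. With the tents $\phi_j$ on $\Theta$, define
\[
\psi_j(y)=-\sum_{a\in A_j}\big(\alpha-L|y-y_a-\zeta/L|\big)_+,\qquad
\ell(\theta,y)=\sum_j\phi_j(\theta)\psi_j(y).
\]
For large $m$, the summands for different $a$ have disjoint supports, and Assumption~\ref{A1} holds.

Under $P^j$, let $\theta_0$ be the peak of $\phi_j$. If $\phi_j(\theta)>0$, then $f_\theta$ is a convex combination of $0$ and $-\psi_j$. Otherwise it is a convex combination of $-\psi_j$ and some $\psi_i-\psi_j$ with $i\ne j$. These functions are signed sums of disjoint tents, so Assumption~\ref{A3} holds for large $m$.

The function $-\psi_j$ takes values in $[0,\alpha]$ and has $P^j$-mean at least $p\alpha\ge r$. For $\psi_i-\psi_j$, let $s=|A_j\setminus A_i|/(pk)\ge1-2p$. Under $P^j$, this function equals $\alpha$ on the atoms indexed by $A_j\setminus A_i$, equals $-(\alpha-\zeta)$ on those indexed by $A_i\setminus A_j$, and vanishes on the rest. Hence, for large $m$,
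\begin{align*}
P^j(\psi_i-\psi_j)&\ge sp(\delta\alpha+\zeta)
=s\big\{\kappa^3\sqrt{c_vt'r/2}+\kappa w\big\}\ge s\kappa^3r,\\
P^j(\psi_i-\psi_j)^2&\le sp(2+\delta)\alpha^2\le s\kappa^3c_vr.
\end{align*}
The set $\{f:P^jf^2\le c_vP^jf\}$ is convex, and $\alpha\le c_v$ eventually. Thus Assumption~\ref{A2} holds and $\theta_0$ minimizes the risk. Moreover, $R(\theta)\ge(1-2p)\kappa^3r$ whenever $\phi_j(\theta)=0$.

Let $Q^0$ be uniform on the $y_a$, so that $\chi^2(Q^j\|Q^0)=\delta^2p/\kappa=\kappa t'$. Under sampling from $Q^j$, the sample log-likelihood ratio against $Q^0$ has mean $(1+o(1))\kappa mt'/2$ and variance $O(mt')$. If $t'=t$, then $\log N\sim(1-p/2)mt/2$. If $t'=0$, the log-likelihood ratio is zero. In both cases, it is at most $(1-p/4)\log N$ with probability $1-o(1)$, uniformly in $j$.

For any rule, the events $E_j=\{\phi_j(\tilde\theta)>0\}$ are disjoint. Writing $\Pr_j$ for probability under sampling from $Q^j$, a change of measure gives
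\[
\frac1N\sum_j\Pr\nolimits_j(E_j)\le o(1)+N^{-p/4}\sum_j\Pr\nolimits_0(E_j)=o(1).
\]
The worst-case risk is therefore at least $(1-o(1))(1-2p)\kappa^3r$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{quant}]
The excess pinball loss is $1$-Lipschitz in each argument, and $R(\theta)\ge c_l(\theta-\theta_0)^2/2$. We may thus take $\beta=L=1$, $B=2c_b$, $M=2B$ and $c_v=2/c_l$. Apply Theorem~\ref{convex} and Proposition~\ref{gen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{diff}]
Let $P'$ be the conditional law of $\hat g(\hat f(Y))$. Then $\E W_\F(P,P')\le L\varepsilon_s$. By data processing and \eqref{kl},
\[
H^2(P',Q)\le\mathrm{KL}(P_{u|x}\|\hat P_{u|x})=O_p(\delta_n^2).
\]
Combine \eqref{hel}, taking $Q'=Q$, with Theorem~\ref{upper} and the conditional Markov inequality.
\end{proof}

\begin{lemma}[Standard maximal inequalities]\label{max}
\emph{(a)} For $\eta>0$ and $N$ functions satisfying $|\eta g|\le a$,
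\[
\E\max_g\{(Q-Q_m)g-\tfrac12\eta e^aQg^2\}\le\frac{\log N}{\eta m}.
\]
\emph{(b)} If a class contains $0$, is uniformly bounded by $u$, and has sup-norm covering numbers $N(v)$, then
\[
\E\sup_g(Q-Q_m)g\le Cm^{-1/2}\int_0^u\sqrt{\log N(v)}\,dv.
\]
\end{lemma}

\begin{proof}
For (a), $Qe^{-\eta g}\le\exp(-\eta Qg+\frac12e^a\eta^2Qg^2)$. So the exponential of $\eta m$ times each term has mean at most one. Sum over $g$ and use Jensen's inequality. Part (b) is Dudley's entropy bound \cite[Chapter~13]{BLM}; the increments are sub-Gaussian in the sup-norm by Hoeffding's lemma.
\end{proof}

\begin{lemma}[Relative deviations without a logarithm]\label{rel}
Let $h_\theta:\mathcal Y\to[0,4B]$ satisfy $\|h_\theta-h_{\theta'}\|_\infty\le2\beta\|\theta-\theta'\|$. For each $\delta\in(0,1]$, there is a random variable $Z\ge0$ with $\E Z\le C_\delta Bd/m$ such that
\[
|(Q-Q_m)h_\theta|\le\delta Qh_\theta+Z\qquad\text{for all }\theta\in\Theta.
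\]
\end{lemma}

\begin{proof}
Put $s=\delta/5$. For $v\in(0,4B]$, choose an $sv$-net $\mathcal N_v$ that is constant on dyadic intervals of $v$. By \eqref{cover}, we can take $|\mathcal N_v|\le(1+8B/(sv))^d$. Set
\[
Z_v=\max_{h'\in\mathcal N_v}\big[|(Q-Q_m)(h'>v)|-sQ(h'>v)\big]_+,\qquad
Z'=\int_0^{4B}Z_v\,dv.
\]
Apply Lemma~\ref{max}(a) with $\eta=s$ to $0$ and the functions $\pm1\{h'>v\}$. This gives $\E Z_v\le\log(1+2|\mathcal N_v|)/(sm)$. Since $\log(1/v)$ is integrable at zero, $\E Z'\le C_\delta Bd/m$.

Fix $h=h_\theta$, and let $h_v\in\mathcal N_v$ be nearest to it. Then
\[
\{h>(1+s)v\}\subset\{h_v>v\}\subset\{h>(1-s)v\}.
\]
For any distribution $\mu$, the integral $I(\mu)=\int_0^{4B}\mu(h_v>v)\,dv$ therefore lies between $\mu h/(1+s)$ and $\mu h/(1-s)$. Also $|I(Q)-I(Q_m)|\le sI(Q)+Z'$. It follows that
\[
\frac{(1-s)^2}{1+s}Qh-Z'\le Q_mh\le\frac{(1+s)^2}{1-s}Qh+2Z'.
\]
Both fractions are within $5s$ of one. Take $Z=2Z'$.
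\end{proof}

\end{document}
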